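# A short proof of NP-completeness for a class of two-stage robust mixed-integer optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage robust mixed-integer linear programs with bounded feasible sets and polyhedral objective uncertainty, in which the first stage affects the recourse only through binary variables. Arslan and Detienne showed that the associated decision problem is NP-complete. We give a short proof of their theorem, with integer and continuous variables in both stages. The scenarios that defeat a first-stage decision are the solutions of a linear system. When this system is infeasible, the left-hand sides of a minimal infeasible subsystem trace out a hyperplane. The dimension of this hyperplane bounds the number of recourse solutions in a certificate, and its equation completes the certificate. The proof uses linear algebra and basic facts on polyhedra. It does not convexify the recourse set, and it invokes no minimax theorem, duality theorem, Carathéodory or Helly theorem, or linear programming algorithm.

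## 1 Introduction and literature review

In robust optimization with recourse, a decision maker commits to a first decision, an adversary selects a scenario, and the decision maker responds. These three alternating moves suggest a problem at the third level of the polynomial hierarchy, and with uncertain constraints and integer recourse the problem is indeed $\Sigma_3^p$-hard [8, 13]. When only the objective is uncertain and the scenarios form a polyhedron, much shorter arguments can establish the quality of a decision.

**Example 1.1.** Consider the problem

$$\min_{x\in\{0,1\}}\; x+\max_{\xi\in[0,1]}\;\min_{y\in\{0,1\}^3}\{\,6\xi y_1+(3-3\xi)y_2+4y_3 \;:\; y_1+y_2+y_3=1,\ y_2\le x\,\}.$$

A scenario in which the decision $x=1$ costs more than $3$ must satisfy

$$\xi\ge0,\qquad 1-\xi\ge0,\qquad 6\xi-2>0,\qquad 1-3\xi>0,\qquad 2>0,$$

with one strict inequality for each recourse solution. The third and fourth inequalities form a minimal infeasible subsystem. As $\xi$ runs over $\mathbb R$, the pair $(6\xi-2,\,1-3\xi)$ traces the line $v_1+2v_2=0$, which misses the open positive quadrant. Two recourse solutions and the equation of this line thus certify that the optimal value is at most $3$.

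We show that a certificate of this form exists whenever a threshold can be met in a problem of the type

$$\min_{x\in\mathcal X}\; c^\top x+\max_{\xi\in\Xi}\;\min_{y\in\mathcal Y(x)}\;(f+Q\xi)^\top y. \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^N_+$ and $\mathcal Y\subseteq\mathbb R^M_+$ are bounded mixed-integer sets, and $\Xi=\{\xi\in\mathbb R^S: A\xi\le b\}$ is a polytope. The recourse set is $\mathcal Y(x)=\{y\in\mathcal Y: Hy\le d-Tx_1\}$, where $x_1$ is a binary subvector of $x$.

The NP-completeness of (1) is Theorem 1 of Arslan and Detienne [1]. They convexify the recourse set and apply the minimax theorem. They then copy the linking variables into the second stage, and prove from a description of the extreme points that a Dantzig–Wolfe relaxation of the lifted problem is exact. Linear programming duality and Carathéodory's theorem finally produce a certificate. In [6], membership in NP of a related four-stage problem is likewise obtained from a basic solution of a convexified formulation.

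A second line of work bounds the number of recourse solutions needed for optimality [3, 9]. The shortest membership argument that we know for problems of type (1) belongs to this line. It is given by Goerigk, Lendl and Wulf [8, Theorem 3 and Corollary 4], following [2], and is stated there for budgeted uncertainty. Carathéodory's theorem and two applications of the minimax theorem reduce the recourse set to $M+1$ solutions, and the ellipsoid method evaluates them. The encoding length of continuous variables is left implicit.

Closest to our point of view is Kurtz [11, Theorem 2], who works directly with the constraints of the adversary. For pure integer recourse, he shows that $S+1$ solutions suffice by invoking the Helly-type theorem of [4]. A membership proof based on this bound still needs a way to verify that the selected solutions are good enough.

In each of these approaches, making the certificate small and making it verifiable are separate tasks, and each is handed to a general theorem. Below, one argument about affine dependence does both.

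| | Few recourse solutions suffice | The certificate can be checked |
|---|---|---|
| [1] | minimax theorem, lifting, Carathéodory's theorem | linear programming duality |
| [2, 8] | minimax theorem (twice), Carathéodory's theorem | ellipsoid method |
| [11, Theorem 2] | Helly-type theorem | not treated |
| This paper | dimension of a hyperplane | equation of the same hyperplane |

**Remark 1.1.** *Our contribution is the shorter route, and its ingredients are classical. The structure of minimal infeasible systems stated in Proposition 2.2 goes back to Carver [5] and Motzkin [12], and such systems are used in [7] to prove Farkas' lemma. The device in our proof of that proposition is the one by which Radon [14] proved Helly's theorem. We apply it to the vectors of left-hand sides, so that it also produces the multipliers. Up to scaling, the resulting certificate contains the same kind of data as that of [1].*

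Section 2 proves the two propositions that we need. Section 3 derives the theorem, and Section 4 concludes.

## 2 Methodological development

The *size* of a rational object is its binary encoding length. We use the following elementary facts [15, Chapters 3, 8 and 10].

- **(F1)** A nonempty polytope has finitely many vertices, and every linear function attains its minimum over the polytope at one of them. A nonempty unbounded polyhedron $\{z: Bz\le\beta\}$ has a direction $r\neq0$ with $Br\le0$, which can be taken integer if $B$ is rational.
- **(F2)** (Cramer's rule.) The vertices of a polytope given by a rational system have size polynomial in the size of that system. A rational matrix with a nontrivial kernel has a nonzero kernel vector of size polynomial in the size of the matrix.

### 2.1 Reduction to finitely many decisions

Let $\mathcal Z=\{z\in\mathbb Z^k\times\mathbb R^{n-k}: Bz\le\beta\}$ be a bounded set, with $B$ and $\beta$ rational. A *slice* of $\mathcal Z$ is a nonempty subset obtained by fixing all integer coordinates. Each slice is a polytope. We denote by $V(\mathcal Z)\subseteq\mathcal Z$ the set of all vertices of all slices. The first proposition is the usual reason why deterministic bounded mixed-integer programming is in NP.

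**Proposition 2.1.** *The set $V(\mathcal Z)$ is finite, and its points have size polynomial in the size of $(B,\beta)$. For all $z\in\mathcal Z$ and $w\in\mathbb R^n$, the slice of $z$ contains a point $z'\in V(\mathcal Z)$ with $w^\top z'\le w^\top z$.*

*Proof.* We may assume that $\mathcal Z\ne\emptyset$. The polyhedron $\{z:Bz\le\beta\}$ is bounded, since an integer direction as in (F1) would make $\mathcal Z$ unbounded. Each coordinate attains its extreme values over this polytope at vertices, so by (F2) the integer coordinates of points of $\mathcal Z$ have polynomial size. Hence there are finitely many slices, each with a description of polynomial size. Apply (F1) and (F2) to each slice. □

### 2.2 Minimal infeasible systems

Consider a system of $K$ inequalities in $\xi\in\mathbb R^S$, each of the form $h_i(\xi)\ge0$ or $h_i(\xi)>0$, with $h_i$ affine and rational. A *refutation* of the system is a pair $(\lambda,\gamma)\in\mathbb Q_+^K\times\mathbb Q$ such that

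$$\sum_{i=1}^K\lambda_i h_i(\xi)=\gamma\qquad\text{for all }\xi\in\mathbb R^S, \tag{2}$$

and such that either $\gamma<0$, or $\gamma=0$ and $\lambda_i>0$ for some strict inequality.

A system with a refutation is infeasible, as one sees by substituting a solution into (2). A refutation is checked by comparing the $S+1$ coefficients on both sides of (2) and inspecting signs.

**Proposition 2.2.** *Suppose that the system is infeasible and that each of its proper subsystems is feasible. Then $K\le S+1$, and the system has a refutation of size polynomial in the size of the system.*

*Proof.* Let $O_i$ be $[0,\infty)$ or $(0,\infty)$, according to the type of inequality $i$, and let $O=O_1\times\dots\times O_K$. Write $h(\xi)=(h_1(\xi),\dots,h_K(\xi))=D\xi+\delta$. Infeasibility means that the affine space $L=h(\mathbb R^S)$ misses $O$. We show that $L$ is a hyperplane of $\mathbb R^K$.

For each $i$, a solution of the system without inequality $i$ gives a point $v^i\in L$ with $v^i_j\in O_j$ for all $j\ne i$. Suppose that $v^1,\dots,v^K$ are affinely dependent. Separating the positive from the negative coefficients of a dependence, and rescaling, we obtain a point $v\in L$ that is a convex combination of each of two disjoint subfamilies of the $v^i$. For every $j$, one of the two subfamilies omits $v^j$, so that $v_j$ is a convex combination of numbers in $O_j$. Thus $v\in L\cap O$, a contradiction. It follows that $\dim L\ge K-1$. Since $L$ misses $O$, it is not all of $\mathbb R^K$, and so it is a hyperplane. In particular, $K-1=\dim L\le S$.

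By (F2), we may write $L=\{v:\lambda^\top v=\gamma\}$, where $\lambda\neq0$ is a kernel vector of $D^\top$ of polynomial size and $\gamma=\lambda^\top\delta$. Then (2) holds, and $\lambda^\top v$ never equals $\gamma$ on $O$. If $\lambda$ had entries of both signs, $\lambda^\top v$ would take every real value on $O$. We may therefore assume that $\lambda\ge0$, changing the sign of $(\lambda,\gamma)$ if necessary. Now $\lambda^\top v$ takes every positive value on $O$, so $\gamma\le0$. It also takes the value $0$ unless $\lambda_i>0$ for some strict inequality. Hence $(\lambda,\gamma)$ is a refutation. □

## 3 Complexity results

We use the input format of [1].

PROBLEM: TWO-STAGE ROBUST MILP WITH BINARY LINKING VARIABLES (2SRMILP)

INPUT DATA: An integer $\eta$, and integer matrices and vectors $G,g,c,E,e,f,Q,H,d,T,A,b$ of conforming dimensions, such that the sets

$$\mathcal X=\{x\in\{0,1\}^{N_1}\times\mathbb N^p\times\mathbb R_+^{p'}: Gx\le g\},\qquad \mathcal Y=\{y\in\mathbb N^q\times\mathbb R_+^{q'}: Ey\le e\},$$

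and $\Xi=\{\xi\in\mathbb R^S:A\xi\le b\}$ are bounded. The vector $x_1$ consists of the first $N_1$ coordinates of $x$, and $\mathcal Y(x)=\{y\in\mathcal Y:Hy\le d-Tx_1\}$.

QUESTION: Is the value of (1) at most $\eta$? That is, is there $x\in\mathcal X$ such that, for every $\xi\in\Xi$, some $y\in\mathcal Y(x)$ satisfies $c^\top x+(f+Q\xi)^\top y\le\eta$?

The two forms of the question agree because, by Proposition 2.1, both minima in (1) can be restricted to finite sets. As usual, a minimum over the empty set is $+\infty$ and a maximum over it is $-\infty$.

**Theorem 1** (Arslan and Detienne [1])**.** *Problem 2SRMILP is NP-complete.*

*Proof.* Take $p=p'=0$ and $\mathcal Y=\Xi=\{0\}$, and let $c,f,Q,H,d,T,\eta$ be zero. The question is then whether $Gx\le g$ has a binary solution, which is NP-hard [10].

We turn to membership in NP. For $x\in\mathcal X$ and a finite set $W\subseteq\mathcal Y(x)$, let $\Sigma(x,W)$ be the following system in $\xi$:

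$$b-A\xi\ge0,\qquad\qquad c^\top x+(f+Q\xi)^\top y-\eta>0\quad\text{for all } y\in W. \tag{3}$$

A certificate consists of a point $x\in\mathcal X$, a finite set $W\subseteq\mathcal Y(x)$, and a subsystem of $\Sigma(x,W)$ together with a refutation. It is checked in polynomial time by substitution and comparison. If a certificate exists, then $\Sigma(x,W)$ is infeasible. Every $\xi\in\Xi$ then violates one of the strict inequalities in (3), so the answer is YES.

Conversely, suppose that $x$ witnesses the answer YES. Moving $x$ within its slice does not change $\mathcal Y(x)$. By Proposition 2.1 with $w=c$, we may therefore assume that $x\in V(\mathcal X)$, so that $x$ has polynomial size.

Let $V=V(\mathcal Y(x))$. By Proposition 2.1, this is a finite set of points of polynomial size. By the same proposition with $w=f+Q\xi$, for every $\xi\in\Xi$ some $y\in V$ satisfies $c^\top x+(f+Q\xi)^\top y\le\eta$. Hence $\Sigma(x,V)$ is infeasible.

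Choose a minimal infeasible subsystem, and let $W$ be the set of points of $V$ that occur in it. By Proposition 2.2, this subsystem has at most $S+1$ inequalities. It is therefore of polynomial size, and so is the refutation given by that proposition. We have found a certificate of polynomial size. □

**Remark 3.1.** *The proof uses only that the linking variables are integer. It remains valid when $x_1$ also contains general integer coordinates of $x$, and when $\Xi$ is an unbounded polyhedron and the maximum in (1) is a supremum. It does not cover continuous linking variables, which are also excluded in [1].*

The text and the proof in [1] concern problem (1). However, the question displayed in their preprint places $y\in\mathcal Y(x)$ in the outer minimization, which read literally is the static problem. The two problems differ: the static value in Example 1.1 is $4$. For completeness, we cover this reading as well.

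**Corollary 3.1.** *With the input data of 2SRMILP, it is NP-complete to decide whether there are $x\in\mathcal X$ and $y\in\mathcal Y(x)$ such that $c^\top x+(f+Q\xi)^\top y\le\eta$ for all $\xi\in\Xi$.*

*Proof.* Hardness follows from the same instances as before. For membership, we use the certificates above with $|W|=1$, which clearly imply the answer YES.

Conversely, let $(x,y)$ be a solution, where again we may assume that $x\in V(\mathcal X)$. Let $F$ be the slice of $\mathcal Y(x)$ that contains $y$, and let $U$ be its vertex set. In every scenario some point of $U$ costs no more than $y$, so $\Sigma(x,U)$ is infeasible. As above, it has a subsystem of at most $S+1$ inequalities with a refutation of polynomial size.

Let $\sigma$ be the sum of the multipliers of the strict inequalities. If $\sigma=0$, discard these inequalities and let $W$ consist of any one point of $U$. If $\sigma>0$, let $\bar y$ be the average of the corresponding vertices, weighted by their multipliers. Then $\bar y\in F\subseteq\mathcal Y(x)$, and $\bar y$ has polynomial size. The strict inequalities in (3) are affine in $y$, so replacing them by the single inequality of $\bar y$, with multiplier $\sigma$, leaves (2) unchanged. This gives a certificate with $W=\{\bar y\}$. □

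## 4 Conclusion

For bounded two-stage robust mixed-integer programs with polyhedral objective uncertainty and integer linking variables, membership in NP rests on two facts. The first is the reduction to vertices, which the deterministic problem already requires. The second is that the left-hand sides of a minimal infeasible linear system trace out a hyperplane. The convexification and lifting of [1] are the basis of their branch-and-price algorithms, but the complexity result does not need them.
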